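# A Sample-Free Algorithmic Nash Embedding, and the Trade-off Between Samples and Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

Verma showed how to turn a very dense sample of an $n$-manifold in $\mathbb R^D$ into a low-dimensional embedding that preserves geodesic distances within a factor $1\pm\epsilon$. We show that the sample is needed only for arbitrarily short distances. For any resolution $\eta>0$ we give a closed-form random map into $\mathbb R^{2n+1}$, drawn without seeing any point of the manifold. With high probability it embeds the manifold and preserves all geodesic distances above $\eta$ within $1\pm\epsilon$. The dimension $2n+1$ is optimal, and $\eta=0$ is impossible. A second algorithm handles $\eta=0$ using a sample of any radius $\rho$ below a constant fraction of the reach $\tau$. Its target dimension is $2n+1$ when $\rho\le\tau\sqrt\epsilon/1000$. For coarser samples it is of order $(\rho/\tau)^4\epsilon^{-2}\ln N$, where $N$ is the volumetric bound on the $\rho$-covering number. We prove a matching lower bound for all algorithms.

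## 1 Introduction

Data in a high-dimensional space $\mathbb R^D$ is often modelled as lying on a submanifold $M$ of small dimension $n$. A basic task is to find a map $F:\mathbb R^D\to\mathbb R^k$, with $k$ small, under which $M$ keeps its geodesic distances up to a factor $1\pm\epsilon$. If $M$ is known completely, the theorem of Nash and Kuiper [Nas54, Kui55] gives $k=2n+1$. An algorithm, however, knows at most a finite sample of $M$, a bound $V$ on its volume, and a bound $\tau$ on its reach (the inverse of the condition number).

Random linear maps need no sample. Their target dimension is proportional to $1/\epsilon^2$ and grows with $\ln(V/\tau^n)$ [BW09, Cla08, Dir16]. Lower bounds for maps that preserve Euclidean distances on $M$ appear in [IST21].

Verma [Ver13] removed $\epsilon$ from the dimension by following a random projection with Nash's spirals. His smaller embedding has dimension $2d+3$, with $d$ of order $n+\ln(V/\tau^n)$. It requires a sample of radius $\rho\le(\tau d/D)(\epsilon/350)^2$ that satisfies further regularity conditions. So the dependence on $\epsilon$ moves to the sample size, which grows like $(D/\epsilon^2)^n$. We know of no stronger published guarantee for this problem. Related work reconstructs a smooth manifold from samples [FIKLN20] and estimates geodesic distances with error quadratic in $\rho$ [AC20].

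These results suggest that one must pay for accuracy either in dimension or in samples. We determine when this is so, and at what rate the two can be exchanged.

### 1.1 Our Contributions

Write $N(r):=V(3\sqrt n/r)^n$. This bounds the number of $r$-balls needed to cover $M$. For constant failure probability, our results compare with [Ver13] as follows.

| | Sample radius $\rho$ | Target dimension | Distances kept within $1\pm\epsilon$ |
|---|---|---|---|
| [Ver13] | $(\tau d/D)(\epsilon/350)^2$ | $2d+3$ | all |
| Embedding I | **no sample** | $2n+1$ (optimal) | all above any chosen $\eta>0$ |
| Embedding II | $\tau\sqrt\epsilon/1000$ | $2n+1$ | all |
| Embedding II | any $\rho\le\tau/1000$ | $2n+1+O\big((\rho/\tau)^4\epsilon^{-2}\ln N(\rho)\big)$ | all |

Embedding I is our main contribution. It is a single formula, evaluated with $O(\epsilon^{-2}D\ln N(\tau))$ real operations. Neither its dimension nor this count depends on $\eta$. In particular, it preserves all geodesic distances within a finite data set on $M$ once $\eta$ is below the separation of that set.

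Embedding II has the same conclusion as Verma's theorem, under weaker hypotheses and in smaller dimension. Its dense-sample case is what one would expect from [FIKLN20, AC20] and the Nash–Kuiper theorem. The main point is the last row. It is optimal up to an absolute constant whenever $\epsilon$ is below a small multiple of $(\rho/\tau)^2$, until the dimension reaches $D$. The same lower bound shows that a sample-free map with $\eta=0$ must pay the factor $1/\epsilon^2$, even if it is nonlinear.

## 2 Nash's Construction and the Role of the Sample

Nash starts from a map that shrinks lengths and adds rapid oscillations to restore them. A spiral $x\mapsto\omega^{-1}g(x)e^{\mathrm i\omega a\cdot x}$ moves with speed about $g(x)|a\cdot v|$ in direction $v$ when $\omega$ is large. In [Ver13] the sample supplies the tangent spaces, and the spirals are tuned so that every tangent vector regains its length.

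### 2.1 Embedding Without Tangent Spaces: Intuition

**Without a sample.** By Crofton's formula, the length of a segment is proportional to the number of random hyperplanes it crosses. This idea underlies embeddings by hyperplane tessellations [PV14] and dithered quantization [Jac15], which spend one coordinate on each normal direction.

We take $m$ random families of parallel hyperplanes and thicken them into thin *walls*. Our map is almost constant between walls, and it runs through a spiral of fixed length each time a wall is crossed. At most $n$ walls meet at any point of an $n$-manifold. Hence all $m$ spirals can share the space $\mathbb C^n$, provided any $n$ of their planes are independent. A path could still save length by crossing several walls at once, so we enlarge the spirals where walls meet. We then show that no path is too cheap, and that any two points are joined by a path of nearly the right cost.

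**With a coarse sample.** A sample of radius $\rho$ determines tangent spaces up to an angle $O(\rho/\tau)$. We keep the component of a tangent vector in the estimated space and apply a random projection only to the remainder. The remainder carries a fraction $O(\rho^2/\tau^2)$ of the squared length, so a crude projection suffices. This gives a matrix at each point. Kuiper's corrugations then produce a map whose derivative stretches vectors as these matrices do.

## 3 Preliminaries

**Definition 1 (admissible manifolds)** *For $V\ge\tau^n$, let $\mathcal M(n,D,\tau,V)$ be the class of smooth compact $n$-dimensional submanifolds of $\mathbb R^D$ without boundary, of reach at least $\tau$ and volume at most $V$. They need not be connected.*

**Definition 2 (sample)** *A $\rho$-sample of $M$ is a finite set $X\subset M$ such that each point of $M$ is within Euclidean distance $\rho$ of $X$.*

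We write $P_p$ for the orthogonal projection onto $T_pM$, $L(\gamma)$ for the length of a curve, and $D_G$ for geodesic distance. If $F$ embeds $M$, then $D_G(Fp,Fq)$ is measured in $F(M)$. It is the infimum of $L(F\circ\gamma)$ over curves $\gamma$ in $M$ from $p$ to $q$. We only consider pairs in the same component, since otherwise both distances are infinite. Nets in $M$ refer to $D_G$. The letters $c,C$ denote positive absolute constants.

By rescaling, **we take $\tau=1$ in all algorithms, lemmas and proofs**. Note that $\ln N(1)=\ln V+n\ln(3\sqrt n)\ge n$. The term $\frac n2\ln n$ comes from the volume of the unit ball and does not appear in the expression for $d$ quoted above.

The next three lemmas are standard; see Appendix A.1.

**Lemma 3** *A compact submanifold has reach at least $1$ if and only if*

(a) *$\|(I-P_p)(q-p)\|\le\|q-p\|^2/2$ for all of its points $p,q$.*

*For $M\in\mathcal M(n,D,1,V)$ the following also hold.*

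(b) *Unit-speed geodesics satisfy $\|\gamma''\|\le1$, and $\|P_p-P_q\|\le D_G(p,q)$.*

(c) *If $\|p-q\|\le1/2$, then $D_G(p,q)\le2\|p-q\|$.*

(d) *For $r\le1$, a subset of $M$ with Euclidean separation $r/2$ has at most $N(r)$ points, and $M$ has an $r$-net of at most $N(r)$ points.*

(e) *Let $\Pi_p$, $p\in M$, be orthogonal projections of rank $n$ with $\|\Pi_p-\Pi_q\|\le K D_G(p,q)$, where $K\ge1$. For $t\le1$, the set of unit vectors in their ranges contains a Euclidean $t$-net of size at most $N(1)(CK)^nt^{1-2n}$.*

**Lemma 4** *Let $H\ge n$. Let $S$ be a subset of the unit ball of $\mathbb R^D$ that, for each $t\le1$, can be covered by $e^Ht^{-2n}$ balls of radius $t$. Let $G$ be an $m\times D$ standard Gaussian matrix. Then each of*
$$\sup_{v\in S}\Big|\tfrac{\sqrt{\pi/2}}{m}\|Gv\|_1-\|v\|\Big|,\qquad \sup_{v\in S}\Big|\tfrac1{\sqrt m}\|Gv\|-\|v\|\Big|$$
*is at most $C\sqrt{(H+\ln(1/\beta))/m}$ with probability at least $1-\beta/4$.*

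**Lemma 5** *If $\Psi:\mathbb R^D\to\mathbb R^k$ is smooth and $k\ge2n+1$, then $\Psi+\Phi$ embeds $M$ for Lebesgue-almost every linear map $\Phi$.*

## 4 The Algorithms

**Inputs.** Both embeddings receive $n,D,V$, an accuracy $0<\epsilon\le1$ and a failure probability $0<\beta\le1/2$. Embedding I also receives $0<\eta\le1$. Embedding II receives $\rho\le1/1000$ and a $\rho$-sample $X$.

**Notation.** Fix a smooth even function $b:\mathbb R\to[0,1]$ that equals $1$ on $[-\frac12,\frac12]$, vanishes outside $(-1,1)$, and has $|b'|\le3$. Let $|t|_{\mathbb Z}$ be the distance from $t$ to the integers. Let $C_1$ be a sufficiently large absolute constant. All random choices are independent.

---

**Algorithm 1: Embedding I**

1. Set $m:=\lceil C_1\epsilon^{-2}\ln(N(1)/\beta)\rceil$, $\;Q:=1000\,mnDV/(\epsilon\eta\beta)$, and
$$\mu:=Q^{-3n-8},\quad \ell:=\mu Q^{-5},\quad s:=\ell/Q,\quad \delta:=s^{4n+3},\quad \omega:=\delta^{-3},\quad\lambda:=\delta^4 .$$
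2. For $j=1,\dots,m$, draw $a_j\sim\mathcal N(0,\frac\pi2I_D)$ and $u_j$ uniform in $[0,1)$. Put
$$t_j(x):=\frac{a_j\cdot x}{s}+u_j,\qquad z_j:=\frac1{\sqrt n}\big(e^{2\pi\mathrm i jl/m}\big)_{l=0}^{n-1}\in\mathbb C^n .$$
3. Define
$$w(t):=\frac{b(|t|_{\mathbb Z}/\delta)}{\delta\int b},\qquad \chi(t):=b\Big(\frac{|t|_{\mathbb Z}}{4\delta}\Big),\qquad h(x):=1+Q^n\sum_{j<j'}\chi(t_j(x))\chi(t_{j'}(x)),$$
$$\Psi(x):=\frac{h(x)}{m\omega}\sum_{j=1}^m w(t_j(x))\,e^{\mathrm i\omega a_j\cdot x}\,z_j\ \in\mathbb C^n=\mathbb R^{2n}.$$
4. Draw a $(2n+1)\times D$ matrix $\Phi$ with entries uniform in $[-\lambda^{n+1},\lambda^{n+1}]$.
5. **Return** $F(x):=(\Psi(x),0)+\Phi x$.

---

**Remark 1** *The sum in $h$ equals $\frac12\big[(\sum_j\chi(t_j))^2-\sum_j\chi(t_j)^2\big]$. So one evaluation of $F$ takes $O(mD)$ arithmetic operations and calls to $b$, $|\cdot|_{\mathbb Z}$, $\sin$ and $\cos$. The logarithms of all numerical parameters are $O(n^3\ln Q)$ in absolute value.*

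The second embedding uses Kuiper's corrugation, in the Bessel function form found in [CDS12]. Let $J_0(\alpha)=\frac1{2\pi}\int_0^{2\pi}\cos(\alpha\cos t)\,dt$, and let $j_0$ be its first positive zero. The function $J_0$ is even and analytic, equals $1-\alpha^2/4+O(\alpha^4)$, and has negative derivative on $(0,j_0]$. Hence $\operatorname{sgn}(\alpha)\sqrt{-\ln J_0(\alpha)}$ is a diffeomorphism from $(-j_0,j_0)$ onto $\mathbb R$. Its inverse $g$ satisfies $g(0)=0$ and $J_0(g(y))=e^{-y^2}$.

For $l\le k$, let $\mathrm{Rot}_l(\phi)$ be the rotation of $\mathbb R^{k+1}$ by the angle $\phi$ in the plane of $e_l,e_{k+1}$. The function
$$\Gamma_l(\alpha,t):=\int_0^t\Big(\frac{\mathrm{Rot}_l(\alpha\cos t')e_l}{J_0(\alpha)}-e_l\Big)dt'$$
is $2\pi$-periodic in $t$, because the integrand has mean zero.

---

**Algorithm 2: Corrugate**

*Input:* a Lipschitz field $A(x)$ of $k\times D$ matrices with rows $A_l(x)$, a compact set $Z\subset\mathbb R^D$, and $\epsilon_0>0$.

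1. Choose $\Lambda\ge1$ with $e^{-\Lambda}\max_Z\|A\|\le\epsilon_0/3$.
2. From products of normalized bumps on a fine cubical grid, choose smooth functions $\psi_1,\dots,\psi_T$ and points $c_1,\dots,c_T$ such that:
   - $\sum_i\psi_i^2=\Lambda$ on $Z$;
   - at most $2^D$ of the $\psi_i$ are nonzero at any point;
   - $\|A(x)-A(c_i)\|\le\epsilon_0/(6k2^D)$ whenever $\psi_i(x)\ne0$.
3. Initialize the functions $\Psi:=0$, $O:=I_{k+1}$ and $\sigma_1,\dots,\sigma_k:=e^{-\Lambda}$.
4. For each pair $(i,l)$ in turn, put $\alpha(x):=g(\psi_i(x))$. Choose $\omega>0$ so that the $x$-derivative of $\sigma_l(x)O(x)\Gamma_l(\alpha(x),t)$ has norm at most $\omega\epsilon_0/(3kT)$ for all $x\in Z$ and all $t$. With $\phi(x):=\omega A_l(c_i)x$, update in this order:
$$\Psi\leftarrow\Psi+\omega^{-1}\sigma_lO\,\Gamma_l(\alpha,\phi),\qquad O\leftarrow O\,\mathrm{Rot}_l(\alpha\cos\phi),\qquad \sigma_l\leftarrow\sigma_le^{\psi_i^2}.$$
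5. **Return** $\Psi:\mathbb R^D\to\mathbb R^{k+1}$.

---

**Algorithm 3: Embedding II**

1. Take a maximal $\rho$-separated subset $X'\subset X$. For each $y\in X'$, choose an orthogonal projection $\hat P_y$ of rank $n$ with $\|(I-\hat P_y)(y'-y)\|\le8\rho^2$ for all $y'\in X$ within distance $4\rho$ of $y$.
2. Set $K:=\lceil\ln N(\rho)\rceil$, $\;f_y(x):=\max\{0,3-\|x-y\|/\rho\}$, and
$$B(x):=\frac{\sum_{y\in X'}f_y(x)^K\hat P_y}{\max\{1,\sum_{y\in X'}f_y(x)^K\}}.$$
Obtain $\Pi(x)$ from $B(x)$ by applying $t\mapsto\min\{1,\max\{0,3t-1\}\}$ to its eigenvalues.
3. Set $m':=0$ if $\rho\le\sqrt\epsilon/200$, and $m':=\lceil C_1\rho^4\epsilon^{-2}\ln(N(\rho)/\beta)\rceil$ otherwise. Draw a $2n\times D$ standard Gaussian matrix $G$. If $m'>0$, draw an $m'\times D$ matrix $R$ with $\mathcal N(0,1/m')$ entries.
4. With $\xi:=N(1)^{-1}\big(\beta/(C_1nDK)\big)^{n+1}$ and $k:=2n+m'$, define the $k\times D$ matrix
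$$A(x):=\begin{pmatrix}\big(\frac{\epsilon\xi^2}8I+G\Pi(x)^2G^{\mathsf T}\big)^{-1/2}G\Pi(x)\\ R(I-\Pi(x))\end{pmatrix}.$$
The second block is absent if $m'=0$.
5. Obtain $\Psi$ from Algorithm 2, with $\epsilon_0=\epsilon/4$ and $Z$ the closed $\rho$-neighborhood of $X$.
6. Draw a $(k+1)\times D$ matrix $\Phi$ with entries uniform in $[-\kappa,\kappa]$, where $\kappa:=\epsilon/(4\sqrt{(k+1)D})$. **Return** $F:=\Psi+\Phi$.

---

**Remark 2** *Step 1 of Embedding II is a finite semialgebraic problem. It is feasible because $P_y$ is a solution, by Lemma 3(a). Embedding II is a finite construction, but we do not claim that it runs in polynomial time.*

### 4.1 Main Result

**Theorem 6** *Let $M\in\mathcal M(n,D,\tau,V)$, $0<\epsilon\le1$ and $0<\beta\le1/2$.*

i. *Let $0<\eta\le\tau$. Embedding I uses no sample and returns a smooth map $F:\mathbb R^D\to\mathbb R^{2n+1}$. With probability at least $1-\beta$, $F$ embeds $M$ and, for all $p,q$,*
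$$|D_G(Fp,Fq)-D_G(p,q)|\le\epsilon\max\{D_G(p,q),\eta\}.\tag{1}$$

ii. *Let $X$ be any $\rho$-sample of $M$ with $\rho\le\tau/1000$. Embedding II returns a smooth map $F:\mathbb R^D\to\mathbb R^{2n+1+m'}$, where*
$$m'=0\ \text{ if }\rho\le\frac{\tau\sqrt\epsilon}{200},\qquad m'=O\Big(\frac{(\rho/\tau)^4}{\epsilon^2}\ln\frac{N(\rho)}\beta\Big)\ \text{ otherwise}.$$
*With probability at least $1-\beta$, $F$ embeds $M$ and, for all $p,q$,*
$$(1-\epsilon)D_G(p,q)\le D_G(Fp,Fq)\le(1+\epsilon)D_G(p,q).\tag{2}$$

Every cover allowed in Verma's theorem is a sample for which $m'=0$. The next theorem shows that both parts are sharp.

**Theorem 7**

i. *For each $n$ there is $V_0(n)$ with the following property. If $D\ge2n+1$ and $V\ge V_0(n)\tau^n$, then for every random continuous map $F:\mathbb R^D\to\mathbb R^{2n}$ there is $M\in\mathcal M(n,D,\tau,V)$ on which $F$ is injective with probability less than $1/2$.*

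ii. *There are absolute constants $c,C>0$ with the following property. Let $V\ge(C\tau)^n$, $\rho\le c\tau$ and $\epsilon\le c(\rho/\tau)^2$. Suppose a randomized procedure turns samples into $C^1$ maps $F:\mathbb R^D\to\mathbb R^k$. Suppose that for every $M\in\mathcal M(n,D,\tau,V)$ and every $\rho$-sample of $M$, the output embeds $M$ and satisfies (2) with probability at least $1/2$. Then*
$$k\ge c\min\Big\{D,\ \frac{(\rho/\tau)^4}{\epsilon^2}\ln N(\rho)\Big\}.$$

A procedure may ignore its sample. Taking $\rho=c\tau$ therefore shows that, for small $\epsilon$, a sample-free map satisfying (1) with $\eta=0$ needs dimension $\Omega(\min\{D,\epsilon^{-2}\ln N(\tau)\})$.

## 5 Proof

Sections 5.1–5.3 prove Theorem 6(i). We first describe how the random walls meet $M$, then bound the lengths of image curves, and finally pass to geodesic distances. Section 5.4 proves Theorem 6(ii), and Section 5.5 proves Theorem 7. The supporting lemmas are proved in the Appendix.

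### 5.1 Effects of the Random Walls (Embedding I)

Define the $j$-th family of walls and a seminorm by
$$W_j:=\{x:|t_j(x)|_{\mathbb Z}\le4\delta\},\qquad \|v\|_a:=\frac1m\sum_j|a_j\cdot v|.$$
For the analysis only, fix an $\ell^2$-net $Y\subset M$ with $|Y|\le N(\ell^2)$. For each pair of points of $Y$ at geodesic distance at most $2\ell$, fix one shortest geodesic between them and call it a *road*. These choices do not depend on the random variables.

**Lemma 8** *With probability at least $1-\beta$, all of the following hold.*

(a) *$\|a_j\|\le Q$ for all $j$.*

(b) *$\big|\|v\|_a-\|v\|\big|\le\frac\epsilon4\|v\|$ for every vector $v$ tangent to $M$.*

(c) *No point of $M$ lies in more than $n$ of the sets $W_j$.*

(d) *No point of a road lies in two of the sets $W_j$. In particular, $h=1$ on roads.*

(e) *If $p\in M$ and $\|P_pa_j\|\le\mu$, then $W_j$ contains no point of $M$ within geodesic distance $\mu/Q$ of $p$.*

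We assume these properties through Section 5.3. By Lemma 5 we may also assume that $F$ embeds $M$.

Suppose $r:=D_G(x,x')\le2\ell$. By Lemma 3(b), $x'-x=rv+e$ with $v$ a unit tangent vector and $\|e\|\le r^2/2$. Then $\|e\|_a\le Q\ell r\le r/Q$. Since $Q\ge1000/\epsilon$, we obtain
$$\big|\|x-x'\|_a-D_G(x,x')\big|\le\tfrac\epsilon3D_G(x,x')\qquad\text{whenever }D_G(x,x')\le2\ell.\tag{3}$$

### 5.2 Effects of Applying $F$ (Embedding I)

Every curve pays for the walls that separate its endpoints.

**Lemma 9** *Every curve $\gamma$ in $M$ from $x$ to $x'$ satisfies*
$$L(F\circ\gamma)\ge(1-2/Q)\|x-x'\|_a-2s.$$

Call a smooth curve $\gamma$ *clean* if, for each $j$, either $t_j\circ\gamma$ is monotone or $\gamma$ misses $W_j$. A clean curve pays for no wall twice.

**Lemma 10** *We have $h\le Q^{n+2}$ everywhere. Every clean curve $\gamma$ from $x$ to $x'$ satisfies*
$$L(F\circ\gamma)\le\big(\max_\gamma h\big)\big(\|x-x'\|_a+s\big)+2L(\gamma)/Q.$$

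A geodesic need not be clean, since it may weave in and out of a wall. The next lemma lets us avoid this by moving its endpoints slightly. Call $j$ *steep at $x$* if $\|P_xa_j\|>\mu$.

**Lemma 11** *For any $x,x',x''\in M$ there is $y\in Y$ with $D_G(x,y)\le2s$ such that, for every $j$ steep at $x$,*
$$|a_j\cdot(y-x')|>4Q\ell^2\qquad\text{and}\qquad|a_j\cdot(y-x'')|>4Q\ell^2 .$$

### 5.3 Preservation of the Geodesics (Embedding I)

Fix distinct points $p,q$ in one component of $M$.

**Lower bound.** Take any curve in $M$ from $p$ to $q$. Starting at $p$, cut it each time it first reaches geodesic distance $\ell$ from the previous cut point. By the triangle inequality there are at least $D_G(p,q)/\ell-1$ complete pieces. By Lemma 9 and (3), the image of each has length at least
$$(1-2/Q)(1-\epsilon/3)\ell-2s\ge(1-\epsilon/2)\ell.$$
Since $\ell\le\epsilon\eta/2$,
$$D_G(Fp,Fq)\ge(1-\epsilon/2)D_G(p,q)-\epsilon\eta/2.\tag{4}$$

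**Upper bound.** Put $J:=\lceil D_G(p,q)/\ell\rceil$. Choose points $p=x_0,\dots,x_J=q$ along a shortest geodesic, with consecutive distances at most $\ell$. Set $y_0:=p$. For $i=1,\dots,J$, obtain $y_i$ from Lemma 11 with $(x,x',x'')=(x_i,y_{i-1},q)$. Join $y_0,y_1,\dots,y_J,q$ by shortest geodesics, using the roads between points of $Y$. Each leg has length at most $\ell+4s\le2\ell$.

Every leg is clean. Indeed, the leg from $y_{i-1}$ to $y_i$ stays within geodesic distance $3\ell\le\mu/Q$ of $x_i$. If $j$ is not steep at $x_i$, the leg misses $W_j$ by Lemma 8(e). Now let $j$ be steep at $x_i$. The second derivative of $x\mapsto a_j\cdot x$ along the leg is at most $Q$ in absolute value. If the first derivative vanished somewhere, we would have $|a_j\cdot(y_i-y_{i-1})|\le Q(2\ell)^2$, contrary to the choice of $y_i$. So $t_j$ is monotone on the leg. The same argument at $x_J=q$ covers the last leg.

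The $J-1\le D_G(p,q)/\ell$ middle legs are roads. By Lemma 8(d), Lemma 10 and (3), the image of each has length at most
$$(1+\epsilon/3+2/Q)(\ell+4s)+s\le(1+\epsilon/2)\ell.$$
The images of the first and last legs have total length at most $8Q^{n+2}\ell\le1/Q\le\epsilon\eta/2$. Hence
$$D_G(Fp,Fq)\le(1+\epsilon/2)D_G(p,q)+\epsilon\eta/2.\tag{5}$$
Inequalities (4) and (5) give (1). This proves Theorem 6(i). ∎

### 5.4 Effects of Applying $F$ (Embedding II)

We first check the tangent estimates, then the matrices built from them, and then the corrugations.

**Lemma 12** *For $p\in M$, the matrix $\Pi(p)$ is an orthogonal projection of rank $n$, and $\|\Pi(p)-P_p\|\le44\rho$. Moreover $\|\Pi(p)-\Pi(q)\|\le CK\,D_G(p,q)$.*

**Lemma 13** *With probability at least $1-\beta$, we have $\big|\|A(p)v\|-1\big|\le\epsilon/4$ for all $p\in M$ and all unit $v\in T_pM$.*

**Lemma 14** *The output of Algorithm 2 is smooth. For all $x\in Z$ and all $v\in\mathbb R^D$ it satisfies*
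$$\big|\|(D\Psi)_xv\|-\|A(x)v\|\big|\le\epsilon_0\|v\|.$$

Lemma 14 is related to Datta's Nash–Kuiper theorem for partial isometries [Dat10], which prescribes lengths along a subbundle. Here we need control in every direction of $\mathbb R^D$, because the tangent spaces of $M$ are not known exactly.

We have $M\subset Z$ and $\|\Phi\|\le\epsilon/4$. On the event of Lemma 13, Lemma 14 therefore gives $\big|\|(DF)_pv\|-1\big|\le3\epsilon/4$ for every unit tangent vector. So $F$ preserves the length of every curve in $M$ within $1\pm\epsilon$. By Lemma 5, $F$ is almost surely an embedding. Taking the infimum over curves gives (2). This proves Theorem 6(ii). ∎

### 5.5 Optimality

**Proof of Theorem 7(i).** We use the van Kampen–Flores theorem (see [Mat03]): for every continuous map from the $n$-skeleton of the $(2n+2)$-simplex to $\mathbb R^{2n}$, some two vertex-disjoint $n$-faces have intersecting images.

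Place the $2n+3$ vertices in general position in $\mathbb R^{2n+1}\subset\mathbb R^D$. Vertex-disjoint $n$-faces are then disjoint. Let $J$ be the number of pairs of such faces. For each pair, choose two disjoint smooth $n$-spheres, one containing each face. For example, take boundaries of thin smooth convex bodies with a flat side, lying in $(n+1)$-dimensional affine subspaces. Scale the configuration so that each of these $J$ two-component manifolds has reach at least $1$.

Take $J$ far-apart translates of the configuration, and choose one of the $J$ manifolds uniformly and independently in each. Their union $M$ has reach at least $1$ and volume at most some $V_0(n)$. A fixed continuous map to $\mathbb R^{2n}$ is injective on $M$ with probability at most $(1-1/J)^J<1/2$. Averaging over the random map gives the claim. ∎

**Proof of Theorem 7(ii).** We use the distributional Johnson–Lindenstrauss lower bound [JW13, KMN11]. It states that there is $c_2>0$ with the following property. Let $0<\epsilon',\delta'\le c_2$, and let $S$ be a random $k\times D'$ matrix such that $\Pr\big[|\|Su\|^2-1|>\epsilon'\big]\le\delta'$ for each unit vector $u$. Then
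$$k\ge c_2\min\{D',\ \epsilon'^{-2}\ln(1/\delta')\}.$$

Any embedding has $k\ge n$, which settles the case $D\le2n+2$. So assume $D':=D-n-1\ge D/2$, and write $\mathbb R^D=\mathbb R^{n+1}\oplus\mathbb R^{D'}$. We hide random bumps between the sample points. Manifolds with bumps are also used in the lower bounds of [BDN15, AC20].

*The manifolds.* Let $M_0\subset\mathbb R^{n+1}$ be a union of far-apart spheres of radius $4$, with total volume in $[V/4,V/2]$. This is possible because $V\ge C^n$. Let $p_1,\dots,p_J$ be a maximal $\rho$-separated subset of $M_0$. A cap of Euclidean radius $\rho$ has volume at most $(C\rho/\sqrt n)^n$, and $N(\rho)\ge\rho^{-n}$. So, for $\rho$ below an absolute constant,
$$J\ge N(\rho)/C^n\ge\sqrt{N(\rho)}.$$

Choose unit vectors $e_i\in T_{p_i}M_0$. Let $w_i:=c_0\rho\,\sigma_iu_i$, where $\sigma_i$ is uniform in $\{-1,0,1\}$, $u_i$ is uniform on the unit sphere of $\mathbb R^{D'}$, and all are independent. Define
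$$f(x):=\sum_i b\big(4\|x-p_i\|/\rho\big)\,\big(e_i\cdot(x-p_i)\big)\,w_i,\qquad M:=\{x+f(x):x\in M_0\}.$$
The summands have disjoint supports. For a small absolute constant $c_0$ we have $\|f\|\le\rho/4$, $\|Df\|\le1$ and $\|D^2f\|\le1/2$ on $\mathbb R^{n+1}$. Since $Df$ has rank at most one, $M$ has volume at most $\sqrt2\,V/2\le V$.

For $x,x'\in M_0$, let $v$ be the projection of $x'-x$ onto $T_xM_0$. Then $\|x'-x-v\|\le\|x'-x\|^2/8$. The corresponding chord of $M$ differs from the tangent vector $v+(Df)_xv$ by at most $(\frac28+\frac14)\|x'-x\|^2$. By Lemma 3(a), $M$ has reach at least $1$.

Remove from $M_0$ the open balls of radius $\rho/4$ around the $p_i$, and let $X$ be a finite $\rho/4$-dense subset of what remains. This one set is a $\rho$-sample of $M$ for every choice of the $w_i$.

*The reduction.* The output on $X$ is independent of the $w_i$. So some fixed map $F$ succeeds with probability at least $1/2$ over the $w_i$. Put $S_i:=(DF)_{p_i}$, and call $w\in\mathbb R^{D'}$ *good for $i$* if
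$$\big|\|S_i(e_i+w)\|^2-1-\|w\|^2\big|\le6\epsilon.$$
The vector $e_i+w_i$ is tangent to $M$ at $p_i$. Letting $q\to p_i$ in (2) shows that success forces each $w_i$ to be good for $i$. These $J$ events are independent, so one of them fails with probability at most $(\ln2)/J\le1/J$.

Fix that $i$. For a uniform unit vector $u\in\mathbb R^{D'}$, the three vectors $0$ and $\pm c_0\rho u$ are all good with probability at least $1-3/J$. When they are, the parallelogram law gives
$$\big|\|S_iu\|^2-1\big|\le\epsilon':=\frac{12\epsilon}{(c_0\rho)^2}.$$
Restrict $S_i$ to $\mathbb R^{D'}$ and precompose it with a uniformly random orthogonal map. The resulting random matrix meets the hypothesis of the cited bound with $\delta'=3/J$. Both $\epsilon'$ and $\delta'$ are at most $c_2$ if $c$ is small enough, and then $\ln(J/3)\ge\frac14\ln N(\rho)$. The claimed bound follows. ∎

## 6 Conclusion

At any positive resolution, geodesic distances can be preserved to any accuracy in dimension $2n+1$ by a map that never sees the manifold. Samples become necessary only when relative accuracy is required at all scales. In that case dimension $2n+1$ suffices for $\epsilon\ge C(\rho/\tau)^2$. For $\epsilon\le c(\rho/\tau)^2$, under the conditions of Theorem 7(ii), the best dimension is of order $\min\{D,(\rho/\tau)^4\epsilon^{-2}\ln N(\rho)\}$.

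Like other constructions of Nash type, our maps oscillate rapidly. We make no claim about Euclidean distances in the image or about its reach. It would be interesting to know how far the frequencies in Embedding I can be lowered.

## A Appendix

### A.1 Proofs of Lemmas 3–5

**Lemma 3.** Part (a) is [Fed59, Theorem 4.18]. For (b), see [NSW08, Proposition 6.1] and [BLW19]. Part (c) is [NSW08, Proposition 6.3].

By [NSW08, Lemma 5.3], the part of $M$ within distance $r/4$ of one of its points has volume at least $\cos^n(\arcsin(r/8))$ times that of a flat $n$-ball of radius $r/4$. That ball contains a cube of side $r/(2\sqrt n)$, so this volume is at least $(r/(3\sqrt n))^n$. This gives the packing bound in (d). A maximal $r/2$-separated set is an $r$-net by (c).

For (e), take a $t/(4K)$-net of $M$. At each net point $y$, take a $t/2$-net of the unit sphere in the range of $\Pi_y$, of size at most $C^nt^{1-n}$. A unit vector $u$ in the range of $\Pi_p$ satisfies $\|u-\Pi_yu\|\le t/4$ for some net point $y$. It is therefore within $t/2$ of that sphere. ∎

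**Lemma 4.** Dudley's entropy bound gives
$$\bar w:=\mathbb E\sup_{v\in S}|g\cdot v|\le C\int_0^1\sqrt{H+2n\ln(1/t)}\,dt\le C\sqrt H$$
for a standard Gaussian vector $g$. By [PV14, Lemma 2.1] and [LMPV16, Theorem 1.4], respectively, each of the two suprema exceeds $C(\bar w+u)/\sqrt m$ with probability at most $2e^{-u^2}$. Take $u^2=\ln(8/\beta)$. ∎

**Lemma 5.** This is Whitney's dimension count [Whi36]. The triples $(p,q,\Phi)$ with $p\ne q$ in $M$ and $\Phi(p-q)=\Psi(q)-\Psi(p)$ form a manifold of dimension $2n+kD-k<kD$. The triples $(p,v,\Phi)$ with $v\in T_pM$ a unit vector and $\Phi v=-(D\Psi)_pv$ form a manifold of smaller dimension still. Both project to null sets of matrices. For any other $\Phi$, the map $\Psi+\Phi$ is an injective immersion of the compact manifold $M$. ∎

### A.2 Proof of Lemma 8

We use $N(r)\le(Q/r)^n$ and $s=Q^{-3n-14}$ throughout.

**(a), (b).** By Markov's inequality, (a) fails with probability at most $\frac\pi2mD/Q^2\le1/Q$. Lemma 3(e) with $\Pi_p=P_p$, together with Lemma 4, shows that (b) fails with probability at most $\beta/4$.

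**(c).** Condition on vectors $a_j$ satisfying (a). Each $t_j$ is then $(Q/s)$-Lipschitz. At a fixed point, the events $|t_j|_{\mathbb Z}\le5\delta$ are independent, and each has probability $10\delta$. If (c) fails, then $n+1$ of them occur at some point of a fixed $(\delta s/Q)$-net. This has probability at most
$$\Big(\frac{Q^2}{\delta s}\Big)^n(10m\delta)^{n+1}\le Q^{3n+1}s^{-n}\delta\le s.$$

**(d).** Keep the same conditioning. We have $|Y|\le(Q/\ell^2)^n\le s^{-2n}$, so there are at most $s^{-4n}$ roads. Each has a $(\delta s/Q)$-net of at most $Q/(\delta s)$ points. So (d) fails with probability at most
$$s^{-4n}\,\frac Q{\delta s}\,(10m\delta)^2\le s^{-4n-2}\delta=s.$$

**(e).** Fix a $(\mu/Q)$-net. Suppose that (a) holds and that (e) fails for $p$ and $j$. Let $y$ be a net point within $\mu/Q$ of $p$. By Lemma 3(b), $\|P_ya_j\|\le2\mu$. Some $x\in W_j\cap M$ has $D_G(x,y)\le2\mu/Q$. Taylor's formula along a geodesic from $y$ to $x$ gives
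$$|a_j\cdot(x-y)|\le2\mu\cdot\frac{2\mu}Q+\frac Q2\Big(\frac{2\mu}Q\Big)^2=\frac{6\mu^2}Q.$$
Since $\mu/s=Q^6$, it follows that $|t_j(y)|_{\mathbb Z}\le4\delta+6\mu Q^5\le\mu Q^6$.

For fixed $y$ and $j$, the event $\|P_ya_j\|\le2\mu$ has probability at most $(2\mu)^n$. Given $a_j$, the event $|t_j(y)|_{\mathbb Z}\le\mu Q^6$ has probability at most $2\mu Q^6$. So the probability that (a) holds and (e) fails is at most
$$m\,(Q^2/\mu)^n(2\mu)^n\cdot2\mu Q^6\le Q^{3n+7}\mu=1/Q.$$

The total failure probability is at most $\beta/4+4/Q\le\beta$. ∎

### A.3 Proof of Lemma 9

The derivative of $\Psi$ is degenerate, so a small bound on $\Phi$ does not by itself control the effect of $\Phi$ on very long curves. We therefore work with chains of short chords, in the spirit of the pull-back metrics of [Pet11].

**Step 1: any $n$ spirals are independent.** We claim that if at most $n$ of the numbers $c_1,\dots,c_m\in\mathbb C$ are nonzero, then
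$$\sum_j|c_j|\le m^n\Big\|\sum_jc_jz_j\Big\|.\tag{6}$$
The points $\zeta_j=e^{2\pi\mathrm ij/m}$ are at least $4/m$ apart. Fix $j$ with $c_j\neq0$. Let $f$ be the Lagrange polynomial that equals $1$ at $\zeta_j$ and vanishes at the other $\zeta_{j'}$ with $c_{j'}\ne0$. It has degree less than $n$ and modulus at most $(m/2)^{n-1}$ on the unit circle. By Parseval's identity, its coefficient vector has norm at most $(m/2)^{n-1}$. Hence
$$|c_j|=\Big|\sum_{j'}c_{j'}f(\zeta_{j'})\Big|\le\sqrt n\,(m/2)^{n-1}\Big\|\sum_{j'}c_{j'}z_{j'}\Big\|.$$
Summing over $j$ gives (6), because $n^{3/2}2^{1-n}\le2\le m$.

**Step 2: short chords.** Put $w^-:=\max\{w-1/Q,0\}$ and
$$\Delta(y,y'):=\frac sm\sum_j\Big|\int_{t_j(y)}^{t_j(y')}w^-\Big|.$$
The function $\Delta$ satisfies the triangle inequality. The integral of $w^-$ over a period lies in $[1-1/Q,1]$, so
$$\Delta(y,y')\ge(1-1/Q)\|y-y'\|_a-s.\tag{7}$$
We claim that, for $y,y'\in M$ with $\|y-y'\|\le\lambda$,
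$$\|\Psi(y)-\Psi(y')\|\ge(1-1/Q)\,\Delta(y,y').\tag{8}$$

For such points, $|t_j(y)-t_j(y')|\le Q\lambda/s\le\delta^3$ and $\omega|a_j\cdot(y-y')|\le Q\delta\le1/Q$. Write $\Psi=\sum_j\varphi_jz_j$, where $\varphi_j(x)=\frac{h(x)w(t_j(x))}{m\omega}e^{\mathrm i\omega a_j\cdot x}$. Let $S$ be the set of $j$ with $\varphi_j(y)\ne\varphi_j(y')$.

For $j\in S$, one of $t_j(y),t_j(y')$ is within $\delta$ of an integer. Hence $\chi(t_j(y))=1$ and $y\in W_j$. By Lemma 8(c), $|S|\le n$. If $|S|\ge2$, then $h(y)\ge Q^n\ge m^n$ and (6) applies. If $|S|\le1$, we use $h(y)\ge1$ and $\|z_j\|=1$. In both cases,
$$\|\Psi(y)-\Psi(y')\|\ge\frac1{h(y)}\sum_j|\varphi_j(y)-\varphi_j(y')|.$$
The number $\varphi_j(y')$ lies on the line $\mathbb Re^{\mathrm i\omega a_j\cdot y'}$. The distance from $\varphi_j(y)$ to this line is $|\varphi_j(y)|\,|\sin(\omega a_j\cdot(y-y'))|$. Therefore
$$\|\Psi(y)-\Psi(y')\|\ge\frac{1-1/Q}m\sum_jw(t_j(y))\,|a_j\cdot(y-y')|.$$
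Since $|w'|\le3/\delta^2$, the function $w$ varies by at most $3\delta\le1/Q$ between $t_j(y)$ and $t_j(y')$. So $w^-\le w(t_j(y))$ on that interval, and (8) follows.

**Step 3: a chain of bounded size.** Cover $M$ by at most $(2Q/\lambda)^n$ closed balls of radius $\lambda/2$. Let $\theta_0$ be the initial time of $\gamma$. Let $\theta_{i+1}$ be the last time at which $\gamma$ lies in a common ball with $\gamma(\theta_i)$. The cover is finite and closed, so $\theta_{i+1}>\theta_i$ until the final time is reached. The ball used at step $i$ is not visited after time $\theta_{i+1}$, so no ball is used twice.

We obtain a chain from $x$ to $x'$, in order along $\gamma$, with at most $(2Q/\lambda)^n$ steps of length at most $\lambda$. Since $\|\Phi\|\le Q\lambda^{n+1}$, summing (8) over the chain gives
$$L(F\circ\gamma)\ge(1-1/Q)\Delta(x,x')-(2Q)^nQ\lambda^2\ge(1-1/Q)\Delta(x,x')-s.$$
Now apply (7). ∎

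### A.4 Proof of Lemma 10

We have $0\le w\le1/\delta$, $|w'|\le3/\delta^2$, $|\chi'|\le1/\delta$ and $\|\nabla t_j\|\le Q/s$. It follows that $h\le Q^{n+2}$, that $\|\nabla h\|\le Q^{n+3}/(\delta s)$, and that
$$\frac1\omega\big\|\nabla\big(h\cdot(w\circ t_j)\big)\big\|\le\frac{4Q^{n+3}}{\omega\delta^2s}=\frac{4Q^{n+3}\delta}s\le\frac1Q.$$
Also $\|\Phi\|\le1/Q$. Differentiating $F$ gives
$$\|(DF)_yv\|\le\frac{h(y)}m\sum_jw(t_j(y))\,|a_j\cdot v|+\frac2Q\|v\|.$$
If $\gamma$ misses $W_j$, then $w(t_j(\gamma))$ vanishes. If $t_j\circ\gamma$ is monotone, then
$$\int w(t_j(\gamma))\,|a_j\cdot\gamma'|=s\Big|\int_{t_j(x)}^{t_j(x')}w\Big|\le|a_j\cdot(x-x')|+s,$$
because $w$ has integral $1$ over each period. Averaging over $j$ proves the lemma. ∎

### A.5 Proof of Lemma 11

Let $v$ be a uniformly random unit vector in $T_xM$. For steep $j$, the probability that $|a_j\cdot v|<\mu/Q$ is at most $\sqrt n/Q$. Since $m\sqrt n<Q$, some $v$ has $|a_j\cdot v|\ge\mu/Q$ for all steep $j$.

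Let $\gamma:[0,s]\to M$ be the geodesic from $x$ with initial velocity $v$. For steep $j$, the derivative of $a_j\cdot\gamma$ has absolute value at least $\mu/Q-Qs\ge\mu/(2Q)$. So each of the conditions
$$|a_j\cdot(\gamma(t)-x')|\le5Q\ell^2,\qquad|a_j\cdot(\gamma(t)-x'')|\le5Q\ell^2$$
holds on a set of times of measure at most $20Q^2\ell^2/\mu=20s/Q^2$. There are at most $2m$ conditions, and $40m<Q^2$. Hence some $t\in[0,s]$ satisfies none of them.

Take $y\in Y$ within geodesic distance $\ell^2\le s$ of $\gamma(t)$. Passing from $\gamma(t)$ to $y$ changes each inner product by at most $Q\ell^2$. ∎

### A.6 Proof of Lemma 12

**At sample points.** Fix $y\in X'$. Since the ranks agree, $\theta:=\|\hat P_y-P_y\|$ equals $\|(I-\hat P_y)P_y\|$. Let the unit vector $v\in T_yM$ attain this norm. Choose $y'\in X$ within $\rho$ of $\exp_y(3\rho v)$. Then $\|y'-y\|\le4\rho$, and $y'-y=3\rho v+e$ with $\|e\|\le\rho+\frac92\rho^2\le2\rho$. By Lemma 3(a), $\|(I-P_y)e\|\le8\rho^2$. Applying $I-\hat P_y$ to
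$$3\rho v=(y'-y)-P_ye-(I-P_y)e$$
gives $3\rho\theta\le8\rho^2+2\rho\theta+8\rho^2$. Thus $\theta\le16\rho$.

**At all points of $M$.** Each $p\in M$ is within $2\rho$ of $X'$, so $\sum_yf_y(p)^K\ge1$. Hence $B(p)=\sum_yg_y(p)\hat P_y$ with weights $g_y:=f_y^K/\sum_{y'}f_{y'}^K$. Only points with $\|y-p\|\le3\rho$ contribute. For these, Lemma 3(b,c) gives $\|\hat P_y-P_p\|\le22\rho$. So $\|B(p)-P_p\|\le22\rho$.

It follows that $B(p)$ has $n$ eigenvalues in $[1-22\rho,1]$ and the rest in $[0,22\rho]$. So $\Pi(p)$ is an orthogonal projection of rank $n$, within $22\rho$ of $B(p)$ and within $44\rho$ of $P_p$.

**The Lipschitz bound.** High powers of the weights are a device from Lipschitz extension theory (cf. [JLS86]). By Lemma 3(d), $|X'|\le N(\rho)\le e^K$. Along a unit-speed curve in $M$, Hölder's inequality gives, almost everywhere,
$$\sum_y|g_y'|\le\frac{2K}\rho\cdot\frac{\sum_yf_y^{K-1}}{\sum_yf_y^K}\le\frac{2K}\rho|X'|^{1/K}\le\frac{2eK}\rho.$$
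Since $\sum_yg_y'=0$, we have $B'=\sum_yg_y'(\hat P_y-P_p)$ at the current point $p$. Thus $\|B'\|\le44eK$. Finally, on $M$,
$$\Pi=\frac1{2\pi\mathrm i}\oint_{|\zeta-1|=1/2}(\zeta I-B)^{-1}d\zeta,$$
and the resolvent has norm at most $3$ on the contour. So $\|\Pi'\|\le CK$. ∎

### A.7 Proof of Lemma 13

**The first block.** Put $M_G:=\sqrt{8nD/\beta}$. By Markov's inequality, $\|G\|\le M_G$ except with probability $\beta/4$. Let $U$ be the set of unit vectors in the ranges of the $\Pi(p)$, $p\in M$. Take the $\xi$-net of $U$ provided by Lemmas 3(e) and 12.

If $\|G\|\le M_G$ and $\|Gu\|<\xi$ for some $u\in U$, then $\|Gu'\|\le2M_G\xi$ at some net point $u'$. The probability of the latter event is at most
$$N(1)(CK)^n\xi^{1-2n}(2M_G\xi)^{2n}=N(1)\big(32CnDK/\beta\big)^n\xi\le\beta/4.$$
So, except with probability $\beta/2$, all singular values of $G$ on the range of $\Pi(p)$ are at least $\xi$, for every $p\in M$.

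The first block $A^{(1)}(p)$ of $A(p)$ is obtained from $G\Pi(p)$ by replacing each singular value $t$ with $t/\sqrt{t^2+\epsilon\xi^2/8}$. Therefore
$$(1-\epsilon/8)\|\Pi(p)v\|^2\le\|A^{(1)}(p)v\|^2\le\|\Pi(p)v\|^2.\tag{9}$$

**The second block.** Put $\theta:=44\rho$. For a unit vector $v\in T_pM$, let $v^\perp:=(I-\Pi(p))v$. By Lemma 12, $\|v^\perp\|\le\theta$. We claim that, except with probability $\beta/4$, for all such $p$ and $v$,
$$\big|\|Rv^\perp\|^2-\|v^\perp\|^2\big|\le\epsilon/8.\tag{10}$$
If $m'=0$, we read $Rv^\perp$ as $0$, and (10) holds because $\theta^2\le\epsilon/8$.

Otherwise $\zeta:=\epsilon/(24\theta^2)\le1$. The matrices $(I-\Pi(p))P_p/\theta$ have norm at most $1$ and rank at most $n$, and they are $(CK/\rho)$-Lipschitz in $p$. So the set $S$ of all vectors $v^\perp/\theta$ can be covered by
$$N\big(\rho t/(CK)\big)\,(C/t)^n\le N(\rho)(C^2K)^nt^{-2n}$$
balls of radius $t$. We have $n\ln K\le K+n\ln n$, and both $n$ and $\frac n2\ln n$ are at most $\ln N(\rho)$. So Lemma 4 applies to $S$ with $H=O(\ln N(\rho))$.

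By the choice of $m'$, it gives $\big|\|Rv^\perp\|-\|v^\perp\|\big|\le\zeta\theta$ for all $p$ and $v$, except with probability $\beta/4$. The squares then differ by at most $3\zeta\theta^2=\epsilon/8$. This proves (10).

Since $\|\Pi(p)v\|^2+\|v^\perp\|^2=1$, inequalities (9) and (10) give $\big|\|A(p)v\|^2-1\big|\le\epsilon/4$. The lemma follows. ∎

### A.8 Proof of Lemma 14

The updates use $A$ only through the constant rows $A_l(c_i)$, so all the functions constructed are smooth. The matrix $O(x)$ is always orthogonal. On $Z$, each $\sigma_l$ increases from $e^{-\Lambda}$ to $e^{-\Lambda+\sum_i\psi_i^2}=1$. We track the error
$$E(x):=(D\Psi)_x-\sum_{l=1}^k\sigma_l(x)\,\big(O(x)e_l\big)A_l(x),\qquad x\in Z.$$
Initially $\|E\|=e^{-\Lambda}\|A\|\le\epsilon_0/3$.

Consider step $(i,l)$, and mark updated quantities with $+$. In the sum defining $E$, only the $l$-th term changes. Since $J_0(\alpha)=e^{-\psi_i^2}$,
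$$\sigma_lO\,\partial_t\Gamma_l(\alpha,\phi)=\sigma_l^+O^+e_l-\sigma_lOe_l.$$
The chain rule and the choice of $\omega$ now give
$$E^+-E=\big(\sigma_l^+O^+e_l-\sigma_lOe_l\big)\big(A_l(c_i)-A_l(x)\big)+\mathcal R,\qquad\|\mathcal R\|\le\frac{\epsilon_0}{3kT}.$$
The first term vanishes where $\psi_i(x)=0$. Elsewhere its norm is at most $2\epsilon_0/(6k2^D)$. At a given point it is nonzero in at most $k2^D$ steps, so it contributes at most $\epsilon_0/3$ in total. The $kT$ remainders contribute at most $\epsilon_0/3$.

At the end, $(D\Psi)_xv=O(x)\big(A(x)v,0\big)+E(x)v$ on $Z$, with $\|E\|\le\epsilon_0$. Since $O(x)$ is orthogonal, the lemma follows. ∎
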